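# Monotone and Additive Hulls of Mixed Esscher Premiums

Claude

*Autonomous unpublished manuscript*

**Abstract**

The monotone hull of Filipović and Kupper repairs a premium principle that is not monotone, but it may destroy additivity for independent risks. We determine how much additivity survives for mixed Esscher premiums with nonnegative parameters, on bounded risks. Uniformly over all risks of range at most $R$, the hull is within $o(R)$ of an explicit mixture of exponential premiums. This mixture is obtained from the least concave majorant of the mixing distribution function, and it is the greatest additive monotone function majorized by the premium. If the positive parameters have a finite moment of order $-2/3$, the error is $O(R^{1/3}(\log R)^{2/3})$. This order is optimal in the worst case over mixing laws on $[1,2]$. For a single Esscher premium, the hull is exactly a convex shortfall risk measure.

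**Key words:** additive premium principles, Esscher premium, least concave majorant, monotone hulls, pooling of risks.

## 1 Introduction

A premium principle $f:L^\infty\to\mathbb R$ assigns a charge to every bounded loss. It is commonly asked to be

- *monotone*: $f(X)\le f(Y)$ for $X\le Y$,
- *cash-invariant*: $f(X+c)=f(X)+c$ for $c\in\mathbb R$, and
- *additive*: $f$ is law-invariant, and $f(X+Y)=f(X)+f(Y)$ for independent $X,Y$.

The Esscher premium $\mathbb E[Xe^{tX}]/\mathbb E[e^{tX}]$, $t>0$, of Bühlmann [1] has the last two properties but not the first, see [13]. The same is true in general of the *mixed Esscher premiums* of Gerber and Goovaerts [6],

$$f(X)=\int \frac{\mathbb E[Xe^{tX}]}{\mathbb E[e^{tX}]}\,H(dt).\tag{1}$$

We take $H$ to be a probability measure on $[0,\infty]$, so that the safety loading is nonnegative.

Consider an insurer that is charged $f$ and may promise additional payments to its holding company. It can then replace its loss $X$ by any $Y\ge X$, and its effective charge is

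$$f_{\mathcal P}(X)=\inf_{Y\ge X}f(Y).$$

This is the *monotone hull* of Filipović and Kupper [4], who compute it for several traditional principles and argue that a regulator should accept it. Their construction does not protect additivity, which is a main reason for using (1). Two questions arise. Is there a greatest function below $f$ that is both monotone and additive? And how far is it from $f_{\mathcal P}$?

We answer both. Let $\hat f$ be given by (1), with the distribution function of $H$ replaced by its least concave majorant. Then $\hat f$ is a mixture of exponential premiums, and it is the greatest additive monotone function majorized by $f$. Our main result is that $0\le f_{\mathcal P}(X)-\hat f(X)=o(R)$, uniformly over all $X$ of range at most $R$. No independence structure is assumed on $X$. Thus the monotone hull makes (1) nearly convex and leaves it nearly additive. If $\int_{(0,\infty)}t^{-2/3}H(dt)<\infty$, we obtain

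$$f_{\mathcal P}(X)-\hat f(X)=O\big(R^{1/3}(\log R)^{2/3}\big).$$

A matching lower bound holds for binomial risks and worst-case mixing laws on $[1,2]$.

Monotone hulls have mainly been computed for convex functions, such as mean-variance and divergence functionals [2, 3, 4, 10]. They also underlie the decomposition of premium principles in [12]. Mixtures of exponential premiums were axiomatized by Goovaerts, Kaas, Laeven and Tang [7], who relate them to mixed Esscher premiums with unimodal mixing law. The closest result to ours is that of Mu, Pomatto, Strack and Tamuz [11]: every monotone, cash-invariant and additive function on $L^\infty$ is such a mixture, with parameters of either sign. The existence of a greatest additive monotone minorant could also be deduced from their theorem. That theorem gives no upper estimate for $f_{\mathcal P}$ at a given risk, and we use it only for a counterexample. Limits of other premiums in growing pools are studied in [9, 14]. To our knowledge, the hulls of Esscher-type premiums have not been determined before.

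Section 2 fixes the setting, and Section 3 constructs $\hat f$. Section 4 states the main results. Section 5 treats examples, including the exact hull of the Esscher premium and a mixture with a negative parameter for which no greatest additive monotone minorant exists. Section 6 draws conclusions for regulation. The longer proofs are in the appendix.

## 2 Ingredients

We work with the following objects.

- The space $E=L^\infty$ over an atomless probability space, with the norm topology. We write $\operatorname{osc}X=\operatorname{ess\,sup}X-\operatorname{ess\,inf}X$ for the range of $X$.

  *Facts:* Every $X$ equals its quantile function evaluated at some uniform random variable, see [5, Appendix A.3]. Hence every compactly supported law that stochastically dominates the law of $X$ is the law of some $Y\ge X$.

- The cone $\mathcal P=L^\infty_-$ and the numeraire $\Pi=-1$. With this choice, $\mathcal P$-monotonicity and $\Pi$-invariance in the sense of [4] are the properties of Section 1.

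  *Facts:* $f_{\mathcal P}$ is the greatest monotone function majorized by $f$, and it is cash-invariant if $f$ is. Its biconjugate $f_{\mathcal P}^{**}$ is the greatest closed convex monotone function majorized by $f$. See [4, Section 4].

- The cumulant generating function $\Lambda_X(t)=\log\mathbb E[e^{tX}]$ and the *exponential premium* $K_t(X)=\Lambda_X(t)/t$. We put $K_0(X)=\mathbb E[X]$ and $K_\infty(X)=\Lambda_X'(\infty)=\operatorname{ess\,sup}X$.

  *Facts:* $\Lambda_X'(t)$ is the Esscher premium with parameter $t$. It increases from $\mathbb E[X]$ to $\operatorname{ess\,sup}X$ on $[0,\infty]$, and $\Lambda_X''>0$ unless $X$ is constant. Each $K_t$, $t\in[0,\infty]$, is convex, monotone, cash-invariant and additive, and $K_t\ge K_0$.

- A probability measure $H$ on $[0,\infty]$, with distribution function $F(t)=H([0,t])$ for $0\le t<\infty$. From now on, $f(X)=\int\Lambda_X'\,dH$.

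  *Facts:* By Fubini's theorem,
  $$f(X)=\mathbb E[X]+\int_0^\infty(1-F(t))\,\Lambda_X''(t)\,dt.\tag{2}$$

  *Examples:* $H=\delta_0$ gives the net premium, $H=\delta_h$ an Esscher premium, and the uniform law on $[0,h]$ gives $K_h$.

## 3 Concave Majorants and Exponential Mixtures

**Definition 3.1.** *The* additive hull *of a function on $L^\infty$ is the greatest additive monotone function majorized by it, if there is one.*

Let $\hat F$ be the least concave majorant of $F$ on $[0,\infty)$, the construction familiar from Grenander's estimator [8]. It is the distribution function of a probability measure $\hat H$ on $[0,\infty]$. This measure has the same masses as $H$ at $0$ and at $\infty$, and it has a nonincreasing right-continuous density $\varphi$ on $(0,\infty)$, see Section A.

Define a measure $\nu$ on $(0,\infty)$ by $\nu((t,\infty))=\varphi(t)$. Define a probability measure $\mu$ on $[0,\infty]$ by

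$$\mu(dt)=t\,\nu(dt)\ \text{ on }(0,\infty),\qquad \mu(\{0\})=H(\{0\}),\qquad\mu(\{\infty\})=H(\{\infty\}).$$

Our candidate for the additive hull is $\hat f(X)=\int\Lambda_X'\,d\hat H$.

**Lemma 3.2.** *We have $\hat f=\int K_t\,\mu(dt)$. In particular, $\hat f$ is continuous, convex, monotone, cash-invariant and additive. For $Y\ge X$,*

$$f(Y)-\hat f(X)=\int_0^\infty(\hat F-F)\,\Lambda_Y''\,dt+\int\big(K_t(Y)-K_t(X)\big)\,\mu(dt),\tag{3}$$

*and both integrands are nonnegative. Hence $\hat f\le f_{\mathcal P}^{**}\le f_{\mathcal P}\le f$.*

*Proof.* Fubini's theorem gives $\int_0^\infty\Lambda_X'\varphi\,dt=\int\Lambda_X\,d\nu$, which is the first claim. By (2), the first integral in (3) equals $f(Y)-\hat f(Y)$. The second equals $\hat f(Y)-\hat f(X)$. Thus $\hat f$ is a closed convex monotone minorant of $f$. $\square$

## 4 Monotone and Additive Hulls

The main result says that the first two inequalities in Lemma 3.2 are nearly equalities. Put

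$$\kappa=\int_{(0,\infty)}t^{-2/3}\,H(dt).$$

The proof is in Section C.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $R\ge2$ and all $X\in L^\infty$ with $\operatorname{osc}X\le R$,*

$$0\le f_{\mathcal P}(X)-\hat f(X)\le\varepsilon(R),$$

*where one may take*

(i) *$\varepsilon(R)=R\,H\big((0,R^{-1/2})\big)+C(R\log R)^{2/3}$, which is $o(R)$ for every $H$;*

(ii) *$\varepsilon(R)=C(1+\kappa)R^{1/3}(\log R)^{2/3}$, if $\kappa<\infty$.*

*In both cases there is $Y\ge X$ with $f(Y)\le\hat f(X)+\varepsilon(R)$ and $\operatorname{Var}Y\le\operatorname{Var}X+2$.*

In particular, the duality gap $f_{\mathcal P}(X)-f^{**}_{\mathcal P}(X)$ is at most $\varepsilon(R)$, although $f$ need not be convex. Also, if $X_1,\dots,X_n$ are independent and $\sum_i\operatorname{osc}X_i\le R$, then $f_{\mathcal P}(\sum_iX_i)$ is within $\varepsilon(R)$ of $\sum_i\hat f(X_i)$.

The theorem rests on the next lemma, proved in Section B. It says that by *increasing* a loss one can simultaneously bound any finite set of its Esscher premiums by chord slopes of $\Lambda_X$, at logarithmic cost. For given $R$ we write

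$$\lambda(t)=\log\big(4+(1+t)R\big).$$

**Lemma 4.2.** *Let $R>0$, $\operatorname{osc}X\le R$ and $0=t_0<t_1<\dots<t_m<\infty$. There is $Y$ with $X\le Y\le\operatorname{ess\,sup}X$, $\mathbb E[Y]\le\mathbb E[X]+1$, $\operatorname{Var}Y\le\operatorname{Var}X+2$ and*

$$\Lambda_Y'(t_j)\le\frac{\Lambda_X(t_j)-\Lambda_X(t_{j-1})+5\lambda(t_j)}{t_j-t_{j-1}},\qquad j=1,\dots,m.\tag{4}$$

We now identify the additive hull. A variance loading may be included, and it has no effect on the answer. The proof is in Section D.

**Theorem 4.3.** *Let $\alpha\ge0$ and $f^\alpha=f+\frac\alpha2\operatorname{Var}$. Let $S_n$ be a sum of $n$ independent copies of $X\in L^\infty$. Then*

$$\lim_{n\to\infty}\frac1n\,f^\alpha_{\mathcal P}(S_n)=\hat f(X),\tag{5}$$

*and $\hat f$ is the additive hull of $f^\alpha$. If $\alpha=0$ and $\kappa<\infty$, the error in (5) is $O\big((n^{-1}\log n)^{2/3}\big)$.*

Exact additivity, on the other hand, survives only when there was nothing to repair. We prove this in Section E. The equivalence of (i) and (ii) below also follows from [7, 11].

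**Corollary 4.4.** *The following are equivalent:*

(i) *$F$ is concave;*

(ii) *$f$ is monotone;*

(iii) *$f_{\mathcal P}$ is additive.*

*If they fail, then $f_{\mathcal P}(X)>\hat f(X)$ for every nonconstant $X$.*

Finally, both exponents in Theorem 4.1(ii) are sharp. Note that $\kappa\le1$ if $H$ is carried by $[1,2]$. The proof is in Section F.

**Theorem 4.5.** *Let $B_n$ be binomial with parameters $n$ and $1/2$, so that $\operatorname{osc}B_n=n$. Put $r_n=n^{1/3}(\log n)^{2/3}$.*

(i) *For every sufficiently large $n$ there is a finitely supported $H$ on $[1,2]$ with $f_{\mathcal P}(B_n)-\hat f(B_n)\ge r_n/320$.*

(ii) *For every positive sequence $\eta_n\to0$ there is a single $H$ on $[1,2]$ with $f_{\mathcal P}(B_n)-\hat f(B_n)\ge\eta_nr_n$ for infinitely many $n$.*

## 5 Examples

### 5.1 Esscher Premium

Let $H=\delta_h$ with $0<h<\infty$. Then $\hat F(t)=\min(t/h,1)$ and $\hat f=K_h$. Hence the exponential premium is the additive hull of the Esscher premium. Here the monotone hull is explicit as well, and it is exactly convex. Put

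$$\ell(x)=\begin{cases}xe^{hx},&x\ge-1/h,\\-1/(eh),&x<-1/h.\end{cases}$$

**Proposition 5.1.** *The monotone hull of the Esscher premium is the convex shortfall risk measure*

$$f_{\mathcal P}(X)=f_{\mathcal P}^{**}(X)=\min\{m\in\mathbb R\mid\mathbb E[\ell(X-m)]\le0\}.$$

*For nonconstant $X$ and $I=h\Lambda_X'(h)-\Lambda_X(h)>0$,*

$$f_{\mathcal P}(S_n)=nK_h(X)+\frac{1+\log(nI)}{h}+o(1).$$

*Proof.* Let $g(x)=xe^{hx}$. Then $f(Y)\le m$ if and only if $\mathbb E[g(Y-m)]\le0$. Over $Y\ge X$, this expectation is minimized by $Y=X\vee(m-1/h)$, with value $\mathbb E[\ell(X-m)]$. This gives the formula for $f_{\mathcal P}$. Since $g'(-1/h)=0$ and $g''>0$ on $(-2/h,\infty)$, the function $\ell$ is convex and nondecreasing. So $f_{\mathcal P}$ is convex. It is continuous because it is monotone and cash-invariant.

Write $m_n=f_{\mathcal P}(S_n)=nK_h(X)+d_n$. Then $\mathbb E[\ell(S_n-m_n)]=0$, and $d_n=o(n)$ by (5). As $K_h(X)>\mathbb E[X]$, we have $S_n-m_n\to-\infty$ in probability. The function $g-\ell$ is bounded and tends to $1/(eh)$ at $-\infty$. Therefore

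$$\big(nI/h-d_n\big)e^{-hd_n}=\mathbb E[g(S_n-m_n)]\to\frac1{eh},$$

and the expansion follows. $\square$

### 5.2 Variance Principle

Let $H=\delta_0$ and $\alpha>0$. Then $f^\alpha$ is the variance principle, and $f^\alpha_{\mathcal P}$ is the monotone mean-variance functional of [10] and [4, Section 5.3]. By Theorem 4.3, the additive hull is the net premium. The loading per policy is constant under $f^\alpha$, but it tends to zero under $f^\alpha_{\mathcal P}$.

### 5.3 Finite Mixtures

If $H$ has finite support, then $\hat F$ has finitely many affine pieces. Use its break points as the $t_j$ in (11) and (13) below. The tail term in (11) and the integrals in (13) vanish, so that $f_{\mathcal P}(X)-\hat f(X)=O(\log R)$, with a constant depending on $H$.

For instance, $H=p\delta_a+(1-p)\delta_b$ with $0<a<b<\infty$ gives

$$\hat f=\theta K_a+(1-\theta)K_b,\qquad\theta=\frac{(pb-a)^+}{b-a}.$$

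If $p\le a/b$, the parameter $a$ disappears from the additive hull.

### 5.4 A Negative Parameter

The restriction to nonnegative parameters cannot be dropped. Consider

$$f(X)=\tfrac12\Lambda_X'(-1)+\tfrac12\mathbb E[X],$$

and extend $K_t$ to $t<0$, with $K_{-\infty}=\operatorname{ess\,inf}$. Both $K_{-2}$ and $\frac12(K_{-\infty}+K_0)$ are additive monotone minorants of $f$.

Suppose $f$ had an additive hull $g$. Then $g(c)=c$ for constants $c$. By [11, Theorem 1], every additive monotone function with this property is $\int K_t\,\pi(dt)$ for a probability measure $\pi$ on $[-\infty,\infty]$.

For $s<0$, let $X_R$ take the values $R$ and $0$ with odds $e^{-sR}:1$. Then $\Lambda_{X_R}'(t)/R\to1_{\{t>s\}}$ for $t\ne s$, and so

$$u(s):=1-\lim_{R\to\infty}\frac{g(X_R)}R=\int_{[-\infty,0)}(1-s/t)^+\,\pi(dt).$$

This function is convex on $(-\infty,0)$. But $\frac12(K_{-\infty}+K_0)\le g\le f$ forces $u=1/2$ on $(-1,0)$, while $g\ge K_{-2}$ forces $u(-2)=0$. No convex function does both. Hence $f$ has no additive hull.

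## 6 Economic Interpretation

We return to the insurer of the introduction. The argument in [4, Section 6] for accepting $f_{\mathcal P}$ is that payments to the holding company expose the latter to no downside risk. Our results measure what this concession is worth.

For a book of $n$ independent and identically distributed policies, the saving is asymptotically $n(f^\alpha(X)-\hat f(X))$. It is thus proportional to the size of the book. A variance loading is removed entirely. An Esscher loading, which is $h\operatorname{Var}X+O(h^2)$ per policy, is cut to $\frac h2\operatorname{Var}X+O(h^2)$.

The contract behind Lemma 4.2 looks harmless. In law, it raises the loss to one of finitely many floors, and a floor is in force with probability at most $2(4+R)^{-2}$. It lowers the charge because the Esscher weights concentrate on these floors.

A regulator who specifies (1) and permits such payments has, for large risks, effectively specified $\hat f$. By Corollary 4.4, the charge is unaffected for all risks exactly when $F$ is concave.

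## A Some Facts on Concave Majorants

The function $F$ is bounded, nondecreasing and right-continuous, hence upper semicontinuous. Its least concave majorant $\hat F$ is nondecreasing. For each $\eta>0$, the function $F(0)+\eta+ct$ majorizes $F$ when $c$ is large. So does the constant $F(\infty-)$. Thus $\hat F$ is continuous, $\hat F(0)=F(0)$ and $\hat F(\infty-)=F(\infty-)$.

The *contact set* $\mathcal C=\{F=\hat F\}$ is closed and contains $0$. We call the components of its complement *gaps*. Near a point of a gap, $\hat F$ can be replaced by a chord and still majorize $F$. So $\hat F$ is affine on each gap. Its slope there is positive, since otherwise $\hat F=F(a)\le F$ on a gap with left endpoint $a$. As $\hat F$ is bounded, every gap is bounded, and $\mathcal C$ is unbounded.

The function $F(0)+\int_{(0,\infty)}\min(1,t/s)\,H(ds)$ is a concave majorant of $F$. This yields the Hardy-type inequality

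$$\int_0^\infty t^{-2/3}\varphi(t)\,dt=\frac23\int_0^\infty t^{-5/3}\big(\hat F(t)-F(0)\big)\,dt\le3\kappa.\tag{6}$$

## B Proof of Lemma 4.2

Write $\Lambda=\Lambda_X$ and $A_j=2\lambda(t_j)$, and let

$$y_j=\frac{\Lambda(t_j)-\Lambda(t_{j-1})}{t_j-t_{j-1}}.$$

Let $\ell_j$ be the affine function with

$$\ell_j(t_{j-1})=\Lambda(t_{j-1})-A_j,\qquad\ell_j(t_j)=\Lambda(t_j)+A_j.$$

Its slope is $z_j=y_j+2A_j/(t_j-t_{j-1})$. Since $z_j\ge\Lambda'(t_{j-1})$, convexity gives

$$\ell_j\le\Lambda-A_j\quad\text{on }[0,t_{j-1}].\tag{7}$$

Let $J=\{j\mid z_j\le\Lambda'(t_j)\}$. If $i\in J$ and $k>i$, then $z_i\le\Lambda'(t_i)\le y_k<z_k$. Moreover, $\ell_k(t_i)\le\ell_i(t_i)-\log2$ by (7). Hence $\ell_k\le\ell_i-\log2$ on $[0,t_i]$. Summing a geometric series and using (7), we get

$$\sum_{i\in J,\ i>j}e^{\ell_i(t)}\le2e^{\Lambda(t)-A_{j+1}}\qquad\text{for }0\le j<m,\ 0\le t\le t_j.\tag{8}$$

Put $p_i=e^{\ell_i(0)}$ for $i\in J$. By (8), $\sum_{i\in J} p_i\le2(4+R)^{-2}<1$.

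Consider the mixture that gives weight $p_i$ to the law of $X\vee z_i$, for $i\in J$, and the remaining weight to the law of $X$. It stochastically dominates the law of $X$, so it is the law of some $Y\ge X$. We have $Y\le\operatorname{ess\,sup}X$, because $z_i\le\Lambda'(t_i)$ for $i\in J$. For continuous $g$,

$$\mathbb E[g(Y)]=\mathbb E[g(X)]+\sum_{i\in J}G_i,\qquad G_i=p_i\,\mathbb E\big[(g(z_i)-g(X))1_{\{X<z_i\}}\big].\tag{9}$$

The choices $g(x)=x$ and $g(x)=(x-\mathbb E[X])^2$ give the bounds on the mean and the variance.

Fix $j$, and put $t=t_j$, $z=z_j+1/t$ and $M=e^{\Lambda(t)}$. Since $1/t\le1/(t_j-t_{j-1})$ and $2A_j+1\le5\lambda(t_j)$, inequality (4) follows from $\Lambda_Y'(t)\le z$. This is trivial if $z\ge\operatorname{ess\,sup}X$, so assume otherwise. We must show

$$\mathbb E[g(Y)]\le0\qquad\text{for }g(x)=(x-z)e^{tx}.$$

The function $g$ is nonincreasing on $(-\infty,z_j]$. It satisfies $|g(x)|\le Re^{tx}$ on $[\operatorname{ess\,inf}X,\operatorname{ess\,sup}X]$.

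For $i\in J$ with $i<j$ we have $z_i<z_j$, so $G_i\le0$. For $i\in J$ with $i>j$ we have $G_i\le2Rp_ie^{tz_i}=2Re^{\ell_i(t)}$. By (8) and $e^{A_j}\ge(4+tR)^2\ge16tR$,

$$\sum_{i\in J,\ i\ne j}G_i\le4RMe^{-A_j}\le\frac M{4t}.\tag{10}$$

If $j\notin J$, then $\mathbb E[g(X)]=M(\Lambda'(t)-z)\le-M/t$. The claim follows from (9) and (10).

If $j\in J$, Markov's inequality gives $\mathbb P[X\ge z_j]\le Me^{-tz_j}=p_je^{-A_j}\le1/2$. Since $p_jg(z_j)=-Me^{A_j}/t$, we find $G_j\le RM-Me^{A_j}/(2t)$. Also $\mathbb E[g(X)]\le RM$. Therefore

$$\mathbb E[g(Y)]\le\frac Mt\Big(2tR+\frac14-\frac{(4+tR)^2}2\Big)<0.\qquad\square$$

## C Proof of Theorem 4.1

The lower bound is Lemma 3.2. For the upper bound we may assume that $X$ is nonconstant. We keep the notation $\Lambda$ and $y_j$ of Section B.

**Step 1: an estimate for contact points.** Let $0=t_0<\dots<t_m$ lie in $\mathcal C$, and take $Y$ from Lemma 4.2. The measures $H$ and $\hat H$ give the same mass to each $I_j=(t_{j-1},t_j]$, and to $\{0\}$, $(t_m,\infty)$ and $\{\infty\}$. Hence

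$$f(Y)-\hat f(X)\le1+R\,H((t_m,\infty))+\sum_{j=1}^me_j,\qquad e_j=\int_{I_j}\Lambda_Y'\,dH-\int_{I_j}\Lambda'\varphi\,dt.\tag{11}$$

Let $\varphi_j$ be the average of $\varphi$ over $I_j$. Since $Y\le\operatorname{ess\,sup}X$,

$$e_j\le R\,H(I_j).\tag{12}$$

Since $\Lambda_Y'\le\Lambda'_Y(t_j)$ on $I_j$, inequality (4) gives

$$e_j\le5\lambda(t_j)\varphi_j+\int_{I_j}(y_j-\Lambda')\varphi\,dt.\tag{13}$$

As $y_j-\Lambda'$ has integral zero over $I_j$, the last integral vanishes if $\varphi$ is constant on $(t_{j-1},t_j)$. In general it is at most

$$(t_j-t_{j-1})\big(\Lambda'(t_j)-\Lambda'(t_{j-1})\big)\big(\varphi(t_{j-1})-\varphi(t_j-)\big).\tag{14}$$

**Step 2: choice of the points.** Assume $\kappa<\infty$. For $k\ge0$, put

$$T_k=2^k\lambda(0)/R,\qquad L_k=\lambda(T_{k+1}),\qquad m_k=\big\lceil(T_kR/L_k)^{1/3}\big\rceil.$$

Since $R\ge2$,

$$L_k\le\lambda(0)+\log(1+2T_k)\le\lambda(0)+2T_k\le2T_kR.\tag{15}$$

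Divide $[T_k,T_{k+1}]$ into $m_k$ parts of equal length, and also into $m_k$ parts on which $\Lambda'$ has equal increments. This uses at most $2m_k$ points, endpoints included. Let $\Gamma$ be the set of all these points, over all $k$.

For $\gamma\in\Gamma$, let $\gamma^-\le\gamma\le\gamma^+$ be the nearest points of $\mathcal C$ on either side. At most one of the points $\gamma^\pm$ lies in $(0,T_0]$. Any that lies in $(T_k,T_{k+1}]$ arises from some $\gamma\in\Gamma\cap[T_k,T_{k+1}]$, so there are at most $4m_k$ of those. List the positive points $\gamma^\pm$ as $t_1<t_2<\cdots$. They tend to infinity, so we can stop at an index $m$ with $R\,H((t_m,\infty))\le1$.

**Step 3: summation.** If $t_1\le T_0$, then (12) gives

$$e_1\le R\,H((0,T_0])\le\kappa RT_0^{2/3}=\kappa R^{1/3}\lambda(0)^{2/3}.$$

Now let $t_j\in(T_k,T_{k+1}]$. There are two cases.

- The interval $(t_{j-1},t_j)$ contains some $\gamma\in\Gamma$. Then it is the gap $(\gamma^-,\gamma^+)$, and $\varphi$ is constant on it.
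- It contains no point of $\Gamma$. Then it lies in $[T_k,T_{k+1}]$, has length at most $T_k/m_k$, and $\Lambda'$ increases on it by at most $R/m_k$.

In both cases $\varphi_j\le\varphi(T_k)$. In the second case, the last factors in (14) sum to at most $\varphi(T_k)$. By (13), (14) and (15),

$$\sum_{j:\ T_k<t_j\le T_{k+1}}e_j\le\varphi(T_k)\Big(20m_kL_k+\frac{T_kR}{m_k^2}\Big)\le47\,\varphi(T_k)(T_kR)^{1/3}L_k^{2/3}.\tag{16}$$

By (15), $L_k^{2/3}\le\lambda(0)^{2/3}+(2T_k)^{2/3}$. Since $\varphi$ is nonincreasing, comparison with integrals over $[T_k/2,T_k]$ and (6) give

$$\sum_kT_k^{1/3}\varphi(T_k)\le6\kappa,\qquad\sum_kT_k\varphi(T_k)\le2.$$

So the sum of (16) over $k$ is at most $47R^{1/3}(6\kappa\lambda(0)^{2/3}+4)$. As $\lambda(0)\le3\log R$, inequality (11) proves (ii), together with the statement on $Y$.

**Step 4: general $H$.** Let $a=R^{-1/2}$ and $\eta=H((0,a))$. Move the mass of $H$ in $(0,a)$ to the point $a$, and mark the resulting objects by the subscript $a$. Then $f\le f_a$ and $\kappa_a\le R^{1/3}$.

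From $F\le F_a+\eta$ we get $\hat F\le\hat F_a+\eta$. Hence $\hat f_a(X)\le\hat f(X)+\eta R$ by (2). The random variable $Y$ that (ii) provides for $H_a$ therefore proves (i), after enlarging $C$. $\square$

## D Proof of Theorem 4.3

Since $\hat f\le f^\alpha$ is monotone and additive, $n\hat f(X)\le f^\alpha_{\mathcal P}(S_n)$. For $\alpha=0$, the limit and its rate follow from Theorem 4.1 with $R=n(2+\operatorname{osc}X)$.

For general $\alpha$, fix $\delta>0$ and let $X_n=S_n\vee n(\mathbb E[X]+\delta)$. By Hoeffding's inequality, $\operatorname{Var}X_n\to0$. Theorem 4.1, applied to $X_n$, gives

$$f^\alpha_{\mathcal P}(S_n)\le f^\alpha_{\mathcal P}(X_n)\le\hat f(X_n)+o(n).$$

For $0<t<\infty$ we have $e^{tX_n}\le e^{tS_n}+e^{tn(\mathbb E[X]+\delta)}$. Hence

$$K_t(X_n)\le n(K_t(X)+\delta)+t^{-1}\log2.$$

It follows that $\limsup_nK_t(X_n)/n\le K_t(X)+\delta$. This also holds for $t=\infty$, and for $t=0$ by the law of large numbers. These quotients are uniformly bounded, so Fatou's lemma yields $\limsup_n\hat f(X_n)/n\le\hat f(X)+\delta$. Letting $\delta\to0$ proves (5).

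If $g\le f^\alpha$ is additive and monotone, then $ng(X)=g(S_n)\le f^\alpha_{\mathcal P}(S_n)$. So $g\le\hat f$ by (5). $\square$

## E Proof of Corollary 4.4

If $F$ is concave, then $f=\hat f$ is monotone. If $f$ is monotone, then $f_{\mathcal P}=f$ is additive. If $f_{\mathcal P}$ is additive, then $f_{\mathcal P}=\hat f$ by Theorem 4.3. It remains to show that $f_{\mathcal P}(X)>\hat f(X)$ whenever $X$ is nonconstant and there is a gap $(a,b)$.

Suppose that $Y_k\ge X$ and $f(Y_k)\to\hat f(X)$. Then both integrals in (3) tend to zero. Since $\nu([b,\infty))=\varphi(b-)>0$, there is $t\in[b,\infty)$ with $K_t(Y_k)\to K_t(X)$ along a subsequence. As $Y_k\ge X$, this means $e^{tY_k}\to e^{tX}$ in $L^1$.

By uniform integrability, $\mathbb E[Y_k^ie^{sY_k}]\to\mathbb E[X^ie^{sX}]$ for $i=0,1,2$ and $0<s<t$. Hence $\Lambda_{Y_k}''\to\Lambda_X''>0$ on $(a,b)$. Fatou's lemma gives $\int_a^b(\hat F-F)\Lambda_X''\,ds\le0$, a contradiction. $\square$

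## F Proof of Theorem 4.5

The next lemma shows that the logarithmic cost in Lemma 4.2 is unavoidable. Its proof is a change-of-measure argument of the kind used for large deviation lower bounds.

**Lemma F.1.** *Let $Y\in L^\infty$, $\Lambda=\Lambda_Y$ and $w>0$. Put*

$$a(t)=w\Lambda'(t)-\Lambda(t)+\Lambda(t-w)\ge0.$$

*Then*

$$\Lambda(t+w)-2\Lambda(t)+\Lambda(t-w)\le11\,e^{2(a(t)+a(t+w))}.$$

*Proof.* Write $a=a(t)$, $b=a(t+w)$ and $c=\Lambda(t+w)-\Lambda(t)-w\Lambda'(t)$. The left side equals $a+c$.

Let $Q$ and $Q'$ have densities proportional to $e^{tY}$ and $e^{(t+w)Y}$, and put $Z=w(Y-\Lambda'(t))$. Then $\mathbb E_Q[Z]=0$ and $\mathbb E_Q[e^{-Z}]=e^a$. By Jensen's inequality,

$$\mathbb E_Q[Z^+]=\mathbb E_Q[Z^-]\le\log(1+e^a)\le a+1.$$

The random variable $V=\log(dQ'/dQ)=Z-c$ has $\mathbb E_{Q'}[V]=b$ and $\mathbb E_{Q'}[V^-]=\mathbb E_Q[e^VV^-]\le1/e$. Hence $Q'[V>2b+1]\le1/2$. Also $Q'[V<-2]\le e^{-2}$. So $Q'[-2\le V\le2b+1]\ge1/3$, and therefore

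$$Q[Z\ge c-2]\ge\tfrac13e^{-2b-1}.$$

Comparing the two displays gives $c\le2+9(a+1)e^{2b}$. Thus $a+c\le11(a+1)e^{2b}\le11e^{2(a+b)}$. $\square$

Let $\Phi(t)=t-t^2/4$. For a closed set $T\subset[1,2]$ containing $2$, define $H$ by

$$F(t)=\Phi\big(\max\{s\in T\cup\{0\}\mid s\le t\}\big).$$

Then $H$ is carried by $T$. On $[0,2]$, the function $\hat F$ is the linear interpolation of $\Phi$ between the points of $T\cup\{0\}$.

Put $w=w_n=(n^{-1}\log n)^{1/3}$. Suppose that $[t_0,t_0+L]\subset[1,3/2]$ with $L\ge4w$, and that $T$ meets this interval exactly in the points

$$t_j=t_0+jw,\qquad0\le j\le N=\lfloor L/w\rfloor.$$

We claim that, for all $n$ above an absolute constant,

$$f_{\mathcal P}(B_n)-\hat f(B_n)\ge Lr_n/160.\tag{17}$$

On $[t_{j-1},t_j)$, the slope of $\hat F$ is $1-(t_{j-1}+t_j)/4\ge1/4$, and $F$ is constant. So $\hat F(t)-F(t)\ge(t-t_{j-1})/4$ there. Moreover, $\nu(\{t_j\})=w/2$ for $0<j<N$.

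Let $Y\ge B_n$. Put $D_j=\Lambda_Y(t_j)-\Lambda_{B_n}(t_j)\ge0$ and

$$a_j=\int_{t_{j-1}}^{t_j}(t-t_{j-1})\Lambda_Y''(t)\,dt,$$

which is $a(t_j)$ in the notation of Lemma F.1. By (3),

$$f(Y)-\hat f(B_n)\ge\sum_{j=1}^{N-1}\Big(\frac{a_j+a_{j+1}}8+\frac{wD_j}2\Big).\tag{18}$$

On $[0,2]$ we have $\Lambda_{B_n}''(t)=ne^t/(1+e^t)^2\ge n/10$. Hence

$$\Lambda_Y(t_{j+1})-2\Lambda_Y(t_j)+\Lambda_Y(t_{j-1})\ge nw^2/10-2D_j.$$

So either $D_j\ge nw^2/40$, or Lemma F.1 gives $a_j+a_{j+1}\ge\frac12\log(nw^2/220)$. Since $nw^3=\log n$ and $nw^2=r_n$, every summand in (18) is at least $(\log n)/80$ for large $n$. There are $N-1\ge L/(2w)$ summands, and $w^{-1}\log n=r_n$. This proves (17).

For (i), take $t_0=1$ and $L=1/2$, and let $T$ consist of the points $t_j$ and $2$.

For (ii), consider the disjoint intervals $[1+2^{-k},1+2^{-k}+2^{-k-1}]$, $k\ge2$. Choose $n_2<n_3<\cdots$ so large that (17) applies to the $k$-th interval with $n=n_k$, and that $\eta_{n_k}\le2^{-k-1}/160$. Let $T$ consist of $1$, $2$ and the grid of mesh $w_{n_k}$ in the $k$-th interval, for each $k$. Then $T$ is closed, and (17) gives the claim for every $n_k$. $\square$

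## References

[1] Bühlmann, H. (1980), "An economic premium principle," *ASTIN Bulletin*, 11, 52–60.

[2] Černý, A. (2020), "Semimartingale theory of monotone mean–variance portfolio allocation," *Mathematical Finance*, 30, 1168–1178.

[3] Černý, A., Ruf, J. and Schweizer, M. (2026), "Cash-invariant hull representation of divergence preferences," Preprint, arXiv:2607.03305.

[4] Filipović, D. and Kupper, M. (2007), "Monotone and cash-invariant convex functions and hulls," *Insurance: Mathematics and Economics*, 41, 1–16.

[5] Föllmer, H. and Schied, A. (2016), *Stochastic Finance: An Introduction in Discrete Time*, 4th edition, de Gruyter.

[6] Gerber, H.U. and Goovaerts, M.J. (1981), "On the representation of additive principles of premium calculation," *Scandinavian Actuarial Journal*, 221–227.

[7] Goovaerts, M.J., Kaas, R., Laeven, R.J.A. and Tang, Q. (2004), "A comonotonic image of independence for additive risk measures," *Insurance: Mathematics and Economics*, 35, 581–594.

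[8] Grenander, U. (1956), "On the theory of mortality measurement, Part II," *Skandinavisk Aktuarietidskrift*, 39, 125–153.

[9] Knispel, T., Laeven, R.J.A. and Svindland, G. (2016), "Robust optimal risk sharing and risk premia in expanding pools," *Insurance: Mathematics and Economics*, 70, 182–195.

[10] Maccheroni, F., Marinacci, M., Rustichini, A. and Taboga, M. (2009), "Portfolio selection with monotone mean-variance preferences," *Mathematical Finance*, 19, 487–521.

[11] Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2024), "Monotone additive statistics," *Econometrica*, 92, 995–1031.

[12] Nendel, M., Riedel, F. and Schmeck, M.D. (2021), "A decomposition of general premium principles into risk and deviation," *Insurance: Mathematics and Economics*, 100, 193–209.

[13] Van Heerwaarden, A.E., Kaas, R. and Goovaerts, M.J. (1989), "Properties of the Esscher premium calculation principle," *Insurance: Mathematics and Economics*, 8, 261–267.

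[14] Zapata, J.M. (2022), "Maxitive monetary risk measures: worst-case risk assessment and sharp large deviations," Preprint, arXiv:2211.17245.
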